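\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lse}{\operatorname{lse}}
\newcommand{\Mem}{\mathrm{Mem}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Exploration into whether Output Regularization\\ Prevents the Memorization of False Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output regularization is believed to mitigate label noise by keeping a classifier from fitting false labels. We determine how far this is possible for linear classifiers on a high-dimensional Gaussian mixture with many classes. There is an explicit sample size below which every smooth, strictly convex loss that treats the classes alike memorizes almost all false labels, whatever its output regularizer, its regularization coefficient and its weight decay. Above this size a quadratic output regularizer memorizes almost none. For random labels the threshold is $n\sim dC/(2\log C)$ for every such loss, where $d$ is the dimension and $C$ is the number of classes. To first order, regularized training therefore memorizes up to the storage capacity of the model. We also find the exact effect of label smoothing. Its coefficient controls a single number, the ratio between the gradients on falsely and correctly labeled examples, and does so only inside an explicit bounded window. Crossing the window can raise the test accuracy from $0$ to $1$ while the false labels stay memorized.
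\end{abstract}

\section{Introduction}

Shoham, Avidor and Israel \cite{shoham} studied losses of the form $l(z,y)+\lambda g(z)$, where $g$ penalizes the output $z$ of the classifier. They showed that, as $\lambda\to\infty$, such losses behave like the multi-category unhinged (MUH) loss with a quadratic regularizer, which is robust to uniform label noise. Two ideas accompany this result. The first is that an output regularizer stops the training from overfitting on false labels. The second is that $\lambda$ controls how symmetric the loss is. Their theorems concern the expected risk, in which there is no sample to overfit, and the limit $\lambda\to\infty$, so they decide neither idea.

\paragraph{Memorization:}
We ask whether the choice of $g$ and $\lambda$ can prevent a classifier from reproducing the false labels of its training set. For Gaussian mixtures with many classes we give the exact answer over all admissible convex losses (Theorem \ref{thm:mem}). On random labels the choice makes no difference at all (Corollary \ref{cor:random}). When the labels carry a signal it can help, but no choice does better than the limit $\lambda\to\infty$ of \cite{shoham}. The same argument gives the best possible threshold for the test accuracy (Theorem \ref{thm:acc}).

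\paragraph{The Role of the Coefficient:}
For label smoothing we compute the outcome of training for every $\lambda>0$ (Theorem \ref{thm:ls}). This confirms the second idea in a quantitative form. It also shows that the coefficient can mitigate label noise without reducing memorization.

\medskip
The main tool is a lemma which holds uniformly over convex losses. With many classes, a training example moves its own output essentially in two coordinates only: its given label and its true class.

\section{Notations and Preliminaries}

Let $Y$ be uniform on $[C]=\{1,\dots,C\}$ and, given $Y$, let $X\sim N(re_Y,I_d)$, where $d>C$ and $e_1,e_2,\dots$ are the standard basis vectors. Given $(X,Y)$, the noisy label $\bar Y$ equals $Y$ with probability $1-\rho$ and is otherwise uniform on the other classes. As in \cite{shoham}, put $a=1-\rho C/(C-1)$. We write
\[
\bar a=1-a,\qquad k=C-1,\qquad L=2\log C,\qquad \pred(z)=\arg\max_j z_j .
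\]
Outputs are centered. They lie in $H=\{z\in\R^C:\sum_jz_j=0\}$, and derivatives of losses are taken in $H$. Let $\Pi$ be the orthogonal projection on $H$ and $e_y^\star=\Pi e_y$. The MUH loss is $-\ip{z}{e_y^\star}$.

\begin{defn}
A loss $l:H\times[C]\to\R$ is \emph{admissible} if:
\begin{enumerate}
\item $l(\cdot,y)$ is strictly convex and twice continuously differentiable, has a bounded Hessian, and attains its minimum;
\item $l$ is unchanged when one permutation of $[C]$ is applied to both arguments;
\item $\nabla l(0,y)=-e_y^\star$, the gradient of the MUH loss.
\end{enumerate}
\end{defn}

The regularizer is part of $l$. Examples are the softmax cross entropy (CE) with any positive amount of label smoothing or of $\|z\|^2$, and the MUH loss with $\frac12\|z\|^2$, which is the square loss. Given condition 2, the gradient at $0$ is always a multiple of $e_y^\star$, so condition 3 only fixes a sign and a scale.

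From independent copies $(x_i,y_i,\bar y_i)$, $i\le n$, and a weight decay $\eta\ge0$, we obtain the linear map $\hat W:\R^d\to H$ that minimizes
\[
\mathcal R(W)=\frac1n\sum_{i=1}^n l(Wx_i,\bar y_i)+\frac\eta2\|W\|_F^2 .
\]
We take two limits, in this order. First, $n,d\to\infty$ with $n/d\to\kappa>1$ and everything else fixed. We denote by $\Mem_C$ and $\Acc_C$ the limits in probability of
\[
\frac{\#\{i:\ \pred(\hat Wx_i)=\bar y_i\ne y_i\}}{\#\{i:\ \bar y_i\ne y_i\}}
\qquad\text{and}\qquad
\Prob\big[\pred(\hat WX)=Y\mid\hat W\big].
\]
They exist by Lemma \ref{lem:amp}. Second, $C\to\infty$ with $a\in(0,1)$, $\gamma\ge0$ and $\beta>0$ fixed, where
\[
r^2=\gamma L,\qquad h:=\frac k\kappa=\beta L .
\]
Thus $\gamma$ is the signal strength and $\beta\approx dC/(2n\log C)$ is the normalized number of parameters per example. A \emph{learner} is any sequence of admissible losses and weight decays, one pair for each $C$. No bound is assumed to be uniform in $C$.

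\section{Related Work}

\paragraph{Symmetric Losses and Output Regularization:}
The robustness of symmetric losses at the level of the expected risk is studied in \cite{ghosh,rooyen,paquin}. Lukasik et al.\ \cite{lukasik} observed that label smoothing mitigates label noise. Beck et al.\ \cite{beck} showed that for Gaussian data a convex logit regularizer aligns a linear classifier with Fisher's discriminant, and argued that accuracy is then largely insensitive to the coefficient. With noisy labels and many classes we find a window in which it is very sensitive.

\paragraph{High-Dimensional Gaussian Mixtures:}
For a fixed $C$, the limit of least squares was found in \cite{tos}, and fixed point equations for general convex losses in \cite{loureiro}. Ghane et al.\ \cite{ghane} treat corrupted labels for the square loss with strong penalties on the weights. For two classes and clean labels, the square loss is known to have the best test error among convex losses \cite{mai,taheri}. Our Lemmas \ref{lem:fixed} and \ref{lem:amp} are a variant of the equations of \cite{loureiro}, and we claim no novelty for their method. The first uses a convex program over random variables, as in \cite{mrsy}, and the second follows the message passing arguments of \cite{dm,sur}. Our contribution is to solve the equations as $C\to\infty$, for all losses at once and with false labels.

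\paragraph{Storage Capacity:}
Cover \cite{cover} found the capacity of two-class linear classifiers, and Nadal and Rau \cite{nadal} studied the multi-class case with the methods of statistical physics. Sharp thresholds with a factor $2\log$ were recently obtained for linear associative memories \cite{barnfield,giorlandino}. These works ask how much the best weights can store. We ask how little a convex loss can be made to store. We know of no earlier lower bound on memorization that holds for all convex output regularizers.

\section{The Profile of a Learner}

We start with a fixed $C$. Let $\xi',\xi''\sim N(0,I_C)$ be independent of each other and of $(Y,\bar Y)$, and let $p=re_Y+\xi'$. For $w,s\in\R$ and a square integrable $H$-valued function $D$ of these variables, put
\[
U=\Pi(wp+s\xi''),\qquad Z=U+D,\qquad
\mathcal J(w,s,D)=\E\,l(Z,\bar Y)+\frac{\eta k}2(w^2+s^2).
\]
We minimize $\mathcal J$ on the convex cone $\mathcal K=\{(w,s,D):\|D\|_{L^2}\le s\sqrt h\}$. For $\tau>0$, let $\psi(u,y)\in H$ be the unique solution of $\psi=-\tau\nabla l(u+\psi,y)$. In other words, $u+\psi(u,y)$ is the proximal point of $u$.

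\begin{lem}\label{lem:fixed}
$\mathcal J$ has a minimizer on $\mathcal K$. At a minimizer, $s>0$, $D=\psi(U,\bar Y)$ for some $\tau>0$, and
\begin{equation}\label{eq:fixed}
\E\|D\|^2=s^2h,\quad r\E D_Y=wh,\quad -\E\tr\nabla\psi(U,\bar Y)=h-\tau\eta k,\quad \E Z_{\bar Y}\ge0 .
\end{equation}
\end{lem}

From now on $(w,s,D)$ denotes such a minimizer.

\begin{lem}\label{lem:amp}
The limits $\Mem_C$ and $\Acc_C$ exist, and
\[
\Mem_C=\Prob[\pred(Z)=\bar Y\mid\bar Y\ne Y],\qquad \Acc_C=\Prob[\pred(U)=Y].
\]
\end{lem}

So $U$ is the output on a new example, and $D$ is the change in the output caused by training on that example. Write
\[
\sigma^2=w^2+s^2,\qquad \nu=wr/\sigma,\qquad U=\sigma\Pi(\nu e_Y+\xi),
\]
where $\xi=(w\xi'+s\xi'')/\sigma\sim N(0,I_C)$.

The idea behind the next lemma is as follows. To keep the given label from standing out, a loss would have to spend part of the norm of $D$ on the other classes. By convexity and symmetry, it can move one of their scores only by moving all nearby scores too. With many classes there are so many nearby scores that the trace equation in \eqref{eq:fixed} forbids this.

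\begin{lem}\label{lem:profile}
For every learner, every subsequence of values of $C$ has a further subsequence, and numbers $\mu,\delta_0,\delta_1,\delta_2$, along which $\nu/\sqrt L\to\mu$ and
\begin{equation}\label{eq:two}
\Big\|\frac{D}{\sigma\sqrt L}-\Delta\Big\|_{L^2}\to0,\qquad
\Delta=\begin{cases}\delta_0e_Y&\bar Y=Y,\\ \delta_1e_{\bar Y}-\delta_2e_Y&\bar Y\ne Y.\end{cases}
\end{equation}
With $N=a\delta_0-\bar a\delta_2$ and $Q=a\delta_0^2+\bar a(\delta_1^2+\delta_2^2)$, these numbers satisfy
\begin{gather}
\beta\mu=\gamma N,\qquad \beta^2=\gamma N^2+\beta Q,\label{eq:id}\\
N>0,\qquad 0\le\delta_2\le(\mu-1)_+,\qquad 0<\delta_0\le\delta_1+\delta_2 .\label{eq:ineq}
\end{gather}
\end{lem}

We call $(\mu,\delta_0,\delta_1,\delta_2)$ a \emph{profile} of the learner. Recall that $\max_j\xi_j/\sqrt L\to1$ in probability. Measure scores in units of $\sigma\sqrt L$. On a falsely labeled training example, the false label then scores $\delta_1$, the true class scores $\mu-\delta_2$, and the best remaining class scores $1$. On a new example the true class scores $\mu$ and the best remaining class scores $1$. Hence, along the subsequence,
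\begin{equation}\label{eq:read}
\Mem_C\to\begin{cases}1&\delta_1>\max\{1,\mu-\delta_2\},\\0&\delta_1<\max\{1,\mu-\delta_2\},\end{cases}
\qquad
\Acc_C\to\begin{cases}1&\mu>1,\\0&\mu<1.\end{cases}
\end{equation}
A conclusion that holds for every profile holds along the whole sequence.

\begin{defn}
For $\theta\ge1$ let $B(\theta)=a^2\gamma+\beta(a+\bar a\theta^2)$. A learner has \emph{asymmetry} $\theta$ if its only profile is
\begin{equation}\label{eq:theta}
(\mu,\delta_0,\delta_1,\delta_2)=\frac{(a\gamma,\ \beta,\ \beta\theta,\ 0)}{\sqrt{B(\theta)}} .
\end{equation}
\end{defn}

By \eqref{eq:id}, a profile has this form exactly when $\delta_2=0$ and $\delta_1=\theta\delta_0$. Since $D=-\tau\nabla l(Z,\bar Y)$, the number $\theta$ is the ratio between the gradient norms on a falsely labeled and a correctly labeled example, at the end of training. The value $\theta=1$ is that of the MUH loss, whose gradient has constant norm.

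\begin{lem}\label{lem:cond}
Suppose that the eigenvalues of $\nabla^2l$ lie in an interval $[m_C,\ell_C]$ with $m_C>0$ and $\ell_C/m_C=o(C/\log C)$. Then the learner has asymmetry $1$. This applies to the square loss, and to CE with the regularizer $\lambda\|z\|^2$ for any fixed $\lambda>0$.
\end{lem}

\section{The Memorization Threshold}

We can now state the main theorem.

\begin{thm}\label{thm:mem}
Let
\[
\beta_{\rm mem}=\max\Big\{a\gamma,\ \tfrac12+\sqrt{\tfrac14+a^2\gamma}\Big\}.
\]
If $\beta>\beta_{\rm mem}$, then $\Mem_C\to1$ for every learner. If $\beta<\beta_{\rm mem}$, then $\Mem_C\to0$ for every learner of asymmetry $1$.
\end{thm}

\begin{proof}
The condition $\beta>\beta_{\rm mem}$ says that $\beta>a\gamma$ and $\beta^2>a^2\gamma+\beta$. Take any profile.

If $\mu\le1$, then \eqref{eq:ineq} gives $\delta_2=0$ and $0<\delta_0\le\delta_1$. By \eqref{eq:id},
\[
\beta^2\le\delta_1^2(a^2\gamma+\beta)<\delta_1^2\beta^2 ,
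\]
so $\delta_1>1\ge\mu-\delta_2$. If $\mu>1$, then $\gamma>0$ and
\[
\delta_1+\delta_2\ge\delta_0\ge\frac Na=\frac{\beta\mu}{a\gamma}>\mu ,
\]
so $\delta_1>\mu-\delta_2\ge1$. In both cases \eqref{eq:read} gives $\Mem_C\to1$.

If $\beta<\beta_{\rm mem}$, then $\beta<\max\{a\gamma,\sqrt{B(1)}\}$, and the second claim follows from \eqref{eq:read} and \eqref{eq:theta}.
\end{proof}

When $\gamma=0$ the labels are independent of the inputs, and $\Mem_C$ is the training accuracy on random labels. In this case all learners behave alike.

\begin{cor}\label{cor:random}
Let $\gamma=0$. For every learner, $\Mem_C\to1$ if $\beta>1$ and $\Mem_C\to0$ if $\beta<1$. Moreover, if $\beta<1$ and $C$ is large enough, then with probability tending to one as $n\to\infty$ no linear classifier gives every training label the strictly largest score.
\end{cor}

Thus the most strongly regularized loss memorizes almost all labels up to $n\sim dC/(2\log C)$, and beyond this size no training method can store all of them. The number of classes is essential here. For $C=2$ and the square loss, solving \eqref{eq:fixed} gives a training accuracy of $\Prob[N(0,1)<(\kappa-1)^{-1/2}]$, which is about $0.84$ at Cover's capacity $\kappa=2$.

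The same relations determine when a convex loss can learn.

\begin{thm}\label{thm:acc}
Let $\beta_{\rm acc}=a^2\gamma(\gamma-1)$. If $\beta>\beta_{\rm acc}$, then $\Acc_C\to0$ for every learner. If $\beta<\beta_{\rm acc}$, then $\Acc_C\to1$ for every learner of asymmetry $1$.
\end{thm}

\begin{proof}
By Jensen's inequality and \eqref{eq:ineq},
\[
a\sqrt Q\ge a(a\delta_0+\bar a\delta_1)\ge a(\delta_0-\bar a\delta_2)\ge N>0 .
\]
So \eqref{eq:id} gives $\beta^2\ge N^2(\gamma+\beta/a^2)$, and hence $\mu\le a\gamma/\sqrt{a^2\gamma+\beta}$. Equality holds for asymmetry $1$. The bound is smaller than $1$ if $\beta>\beta_{\rm acc}$ and larger than $1$ if $\beta<\beta_{\rm acc}$. Now apply \eqref{eq:read}.
\end{proof}

The limit loss of \cite{shoham} therefore attains both thresholds. If $a(\gamma-1)>1$, then $\beta_{\rm mem}=a\gamma<\beta_{\rm acc}$. Between these two values a convex loss can reach perfect test accuracy, but cannot avoid memorizing the false labels.

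\section{Softmax Cross Entropy with Label Smoothing}

Let $\lse(z)=\log\sum_je^{z_j}$. On $H$, the label smoothing regularizer is $g(z)=\lse(z)-\log C$, and the regularized loss is
\[
l_\lambda(z,y)=\lse(z)-z_y+\lambda g(z).
\]
This amounts to moving a weight $\lambda/(1+\lambda)$ of the target to the uniform distribution. The loss is admissible but not strongly convex, so Lemma \ref{lem:cond} does not apply. Put
\[
A=a\gamma+\beta,\qquad
\Lambda(\theta)=\frac{A-a+\sqrt{(A^2-B(\theta))_+}}{\theta}-\bar a,\qquad 1\le\theta\le A/\beta .
\]
The numerator is nonincreasing in $\theta$. So if $\Lambda(\theta)>0$, then $\Lambda(\theta')>\Lambda(\theta)$ for all $\theta'<\theta$.

\begin{thm}\label{thm:ls}
Let $\gamma>0$, $\lambda>0$ and $\eta=0$. The learner $l_\lambda$ has asymmetry
\[
\theta_\lambda=\begin{cases}
1+a\gamma/\beta&\lambda\le\Lambda(A/\beta),\\
\text{the solution of }\Lambda(\theta)=\lambda&\Lambda(A/\beta)<\lambda<\Lambda(1),\\
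1&\lambda\ge\Lambda(1).
\end{cases}
\]
Consequently $\Acc_C\to1$ if $a\gamma>\sqrt{B(\theta_\lambda)}$, and $\Mem_C\to1$ if $\beta\theta_\lambda>\max\{a\gamma,\sqrt{B(\theta_\lambda)}\}$. Each limit is $0$ under the opposite strict inequality.
\end{thm}

The asymmetry is a nonincreasing function of $\lambda$, which is a precise form of the proposal in \cite{shoham}. Below $\Lambda(A/\beta)$ the coefficient has no effect on the profile. At the finite value
\[
\Lambda(1)=a\gamma+\beta-1+\sqrt{\big((a\gamma+\beta)^2-a^2\gamma-\beta\big)_+}
\]
it already gives the full benefit of $\lambda=\infty$.

\paragraph{Mitigation without Less Memorization:}
Take $a=\frac12$, $\gamma=5$ and $\beta=4$. Since $\beta_{\rm mem}=\frac52$, we have $\Mem_C\to1$ for every $\lambda$. Here $A=\frac{13}2$ and $B(\theta)=\frac{13}4+2\theta^2$, so $a\gamma>\sqrt{B(\theta)}$ exactly when $\theta^2<\frac32$. Also $\Lambda(\sqrt{3/2})=4\sqrt6-\frac12\approx9.3$. The test accuracy tends to $0$ for all smaller $\lambda$, and to $1$ for all larger $\lambda$.

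\section{Conclusion}

We found the exact range in which a convex output regularizer can prevent the memorization of false labels, in a Gaussian mixture with many classes. On random labels it does not move the threshold. With a signal, label smoothing works by equalizing the gradients of falsely and correctly labeled examples, and this can restore the test accuracy even when almost every false label is still fitted. The results concern linear classifiers, and the limit $d\to\infty$ is taken before $C\to\infty$. They are first-order statements on the scale $\log C$, so the transitions should not be expected to be sharp for moderate $C$. The entropy regularizer is not convex in $z$ and is not covered.

\appendix
\section{Proofs}

We use Gaussian integration by parts, the bound $\operatorname{Var}\varphi(\xi)\le1$ for $1$-Lipschitz $\varphi$, and three published results.

\begin{lem}[State evolution \cite{jm,bmn,gb}]\label{lem:se}
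Let $G\in\R^{n\times d'}$ have independent $N(0,1/d')$ entries, with $n/d'\to\kappa$. Let $\omega_i$ be i.i.d.\ vectors with all moments finite, and let $\Theta^0\in\R^{d'\times k}$ have i.i.d.\ centered Gaussian rows, with $G$, $(\omega_i)$ and $\Theta^0$ independent. Let $\Psi(v,\omega)\in\R^k$ be Lipschitz, and continuously differentiable in $v\in\R^k$.

Define centered Gaussian sequences $(v^t)$ and $(\vartheta^t)$, independent of $\omega$, as follows: $\vartheta^0$ is distributed as a row of $\Theta^0$ and is independent of the later $\vartheta^t$, and
\[
\E v^t(v^{t'})^T=\E\vartheta^t(\vartheta^{t'})^T,\qquad
\E\vartheta^{t+1}(\vartheta^{t'+1})^T=\kappa\E\Psi(v^t,\omega)\Psi(v^{t'},\omega)^T .
\]
Starting from $\Psi^{-1}=0$, and with subscripts denoting rows, set
\[
V^t=G\Theta^t-\Psi^{t-1},\qquad \Psi^t_i=\Psi(V_i^t,\omega_i),\qquad
\Theta^{t+1}=G^T\Psi^t-\kappa\Theta^t\,\E[\nabla_v\Psi(v^t,\omega)]^T .
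\]
For fixed $t$, the empirical laws of the rows of $(V^0,\dots,V^t,\omega)$ and of $(\Theta^0,\dots,\Theta^t)$ converge in probability, weakly and with second moments, to the laws of $(v^0,\dots,v^t,\omega)$ and $(\vartheta^0,\dots,\vartheta^t)$.
\end{lem}

\begin{lem}[\cite{ds}]\label{lem:sv}
For $n\ge d$ and $u>0$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$.
\end{lem}

\begin{lem}[Random energy model \cite{derrida,bovier}]\label{lem:rem}
Let $f(\Sigma)=(1+\Sigma^2)/2$ for $0\le\Sigma\le1$ and $f(\Sigma)=\Sigma$ for $\Sigma\ge1$. If $\sigma/\sqrt L\to\Sigma$, then $\lse(\sigma\xi)/L\to f(\Sigma)$ in $L^1$ as $C\to\infty$. The same holds if two coordinates of $\xi$ are omitted.
\end{lem}

We also record a basic property of $\psi$. Differentiating its defining equation gives
\begin{equation}\label{eq:jac}
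-\nabla\psi=\tau\nabla^2l\,(\mathrm{Id}+\tau\nabla^2l)^{-1},
\end{equation}
with the Hessian evaluated at $u+\psi$. This is a symmetric matrix with eigenvalues in $[0,q]$, where $q=\tau\ell/(1+\tau\ell)<1$ and $\ell$ bounds the Hessian. In particular,
\begin{equation}\label{eq:firm}
\|\psi(u,y)-\psi(u',y)\|^2\le-\ip{\psi(u,y)-\psi(u',y)}{u-u'} .
\end{equation}

\subsection*{Proof of Lemma \ref{lem:fixed}}

Since $h<k$, every point of $\mathcal K$ satisfies
\begin{equation}\label{eq:corr}
\E\ip Z{\xi''}\ge s(k-\sqrt{hk})\ge0 .
\end{equation}
Suppose that $Z$ is a function of $\bar Y$. The left side of \eqref{eq:corr} then vanishes, so $s=0$ and $D=0$. Thus $Z=w\Pi p$, which forces $w=0$. So $Z$ is a function of $\bar Y$ only at the origin of $\mathcal K$.

The set $\mathcal K\cap\{|w|+s=1\}$ is weakly compact, and $\E\|Z\|$ is positive and weakly lower semicontinuous on it. Hence $\E\|Z\|\ge c(|w|+s)$ on $\mathcal K$ for some $c>0$. A strictly convex function that attains its minimum grows at least linearly. So $\mathcal J$ is coercive on $\mathcal K$ and, being convex and continuous, has a minimizer.

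At a minimizer let $R=\nabla l(Z,\bar Y)$. The gradient of $\mathcal J$ is $(\mathcal J_w,\mathcal J_s,R)$, where
\[
\mathcal J_w=\E\ip Rp+\eta kw,\qquad \mathcal J_s=\E\ip R{\xi''}+\eta ks .
\]
It lies in the dual cone of $\mathcal K$ and is orthogonal to the minimizer:
\[
\mathcal J_w=0,\qquad \mathcal J_s\ge\sqrt h\|R\|_{L^2},\qquad s\mathcal J_s+\E\ip RD=0 .
\]
If $R=0$, then $Z$ is a function of $\bar Y$ by strict convexity. Then $Z=0$, which contradicts $\nabla l(0,y)\ne0$. So $R\ne0$. If $s=0$, then $D=0$ and $R$ is independent of $\xi''$, so $\mathcal J_s=0$, again a contradiction. So $s>0$. Now
\[
0=s\mathcal J_s+\E\ip RD\ge\big(s\sqrt h-\|D\|_{L^2}\big)\|R\|_{L^2}\ge0 .
\]
Equality throughout gives $\|D\|_{L^2}=s\sqrt h$, $D=-\tau R$ for some $\tau>0$, and $\tau\mathcal J_s=sh$. In particular $D=\psi(U,\bar Y)$.

Integration by parts gives $\E\ip D{\xi''}=s\E\tr\nabla\psi$ and $\E\ip D{\xi'}=w\E\tr\nabla\psi$. With these, $\tau\mathcal J_s=sh$ becomes the third relation in \eqref{eq:fixed}, and $\mathcal J_w=0$ becomes the second. Finally, convexity and comparison with the origin give
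\[
l(0,1)-\E Z_{\bar Y}\le\E\,l(Z,\bar Y)\le\mathcal J(0,0,0)=l(0,1).\tag*{\qed}
\]

\subsection*{Proof of Lemma \ref{lem:amp}}

We construct approximate stationary points of $\mathcal R$ and show that they are close to $\hat W$. We repeatedly use the fact that a linear map into $H$, from $H$ or from $\R^C$, which commutes with all permutations is a multiple of $\Pi$.

\emph{Step 1: the iteration.} Let $d'=d-C$. Write $x_i=(p_i,\sqrt{d'}\,G_i)$, where $p_i$ holds the first $C$ coordinates. Identify $H$ with $\R^k$ and apply Lemma \ref{lem:se} with
\[
\omega_i=(p_i,y_i,\bar y_i),\qquad \Psi(v,\omega_i)=\psi(w\Pi p_i+v,\bar y_i),\qquad \vartheta^0\sim N(0,s^2\mathrm{Id}).
\]
By induction and symmetry, all covariances in the state evolution are multiples of the identity. Since $\kappa h=k$, the first relation in \eqref{eq:fixed} shows that every $v^t$ and $\vartheta^t$ has covariance $s^2\mathrm{Id}$. The third relation gives
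\begin{equation}\label{eq:iter}
\Theta^{t+1}=G^T\Psi^t+(1-\kappa\tau\eta)\Theta^t .
\end{equation}
Let $c_t$ be the correlation of $v^t$ and $v^{t+1}$, which is also that of $\vartheta^t$ and $\vartheta^{t+1}$. Then $c_0=0$. Expanding $\Psi$ in Hermite polynomials and using $1-c^j\le j(1-c)$, we get
\begin{align*}
2ks^2(1-c_{t+1})&=\kappa\E\|\Psi(v^{t+1},\omega)-\Psi(v^t,\omega)\|^2\\
&\le2\kappa s^2(1-c_t)\E\|\nabla\psi(U,\bar Y)\|_F^2\le2\kappa s^2(1-c_t)\,qh .
\end{align*}
The last step uses \eqref{eq:jac} and \eqref{eq:fixed}. Hence $1-c_t\le q^t$.

\emph{Step 2: approximate stationarity.} Call a quantity \emph{negligible} if it is at most $\epsilon_t+o_P(1)$ as $n\to\infty$, where $\epsilon_t\to0$ as $t\to\infty$. Put
\[
W^t=\big[\,w\Pi,\ (\Theta^t)^T/\sqrt{d'}\,\big],\qquad z_i^t=w\Pi p_i+V_i^t+\Psi_i^t .
\]
Then $\nabla l(z_i^t,\bar y_i)=-\Psi_i^t/\tau$, and the empirical law of $(z_i^t,y_i,\bar y_i)$ converges to the law of $(Z,Y,\bar Y)$. Also $W^tx_i-z_i^t=\Psi_i^{t-1}-\Psi_i^t$, whose mean square over $i$ is negligible by Step 1.

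By Lemma \ref{lem:sv} there is a constant $K$ such that $\frac1n\sum_ix_ix_i^T\preceq KI_d$ with probability tending to one. As $\nabla l$ is Lipschitz, $\nabla\mathcal R(W^t)$ differs negligibly in Frobenius norm from
\[
-\frac1{n\tau}\sum_i\Psi_i^tx_i^T+\eta W^t .
\]
The first $C$ columns of this matrix converge to $\E[Rp^T]+\eta w\Pi$. This is a multiple of $\Pi$ with trace $\mathcal J_w=0$, so it vanishes. By \eqref{eq:iter}, the remaining columns have norm $\|\Theta^{t+1}-\Theta^t\|_F/(\kappa\tau\sqrt{d'})+o_P(1)$. So $\|\nabla\mathcal R(W^t)\|_F$ is negligible.

\emph{Step 3: closeness to the minimizer.} There are $\zeta,c>0$ such that, with probability tending to one,
\begin{equation}\label{eq:sub}
\sum_{i\in S}x_ix_i^T\succeq cnI_d\qquad\text{for all }S\subseteq[n]\text{ with }|S|\ge(1-\zeta)n .
\end{equation}
To see this, condition on the $y_i$ and project the columns of the matrix with rows $(x_i)_{i\in S}$ orthogonally to the $C$ class indicator vectors. This can only decrease its Gram matrix, and it leaves a standard Gaussian matrix with at least $|S|-C$ rows. Since $\kappa>1$, Lemma \ref{lem:sv} and a union bound over $S$ give \eqref{eq:sub} for small $\zeta$.

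Fix $\epsilon>0$, and let $M:\R^d\to H$ be any linear map with $\|M\|_F=\epsilon$. By \eqref{eq:sub}, more than $\zeta n$ indices have $\|Mx_i\|^2\ge c\epsilon^2$. Since $\|W^t\|_F^2\to k\sigma^2$, Markov's inequality gives a constant $K'$, independent of $t$ and $M$, such that $\|Mx_i\|,\|W^tx_i\|\le K'$ for all but $\zeta n/2$ indices. By strict convexity, $l(z+u,y)-l(z,y)-\ip{\nabla l(z,y)}u$ has a positive minimum on the compact set where $\|z\|\le K'$ and $\sqrt c\,\epsilon\le\|u\|\le K'$. Therefore, with probability tending to one, for all such $M$,
\[
\mathcal R(W^t+M)\ge\mathcal R(W^t)-\epsilon\|\nabla\mathcal R(W^t)\|_F+c',
\]
where $c'>0$ does not depend on $t$. For large $t$ the right side exceeds $\mathcal R(W^t)$. By convexity, $\mathcal R$ then has a minimizer within $\epsilon$ of $W^t$, and it is unique by \eqref{eq:sub}.

As $\epsilon$ is arbitrary, the empirical law of $(\hat Wx_i,y_i,\bar y_i)$ converges weakly, in probability, to the law of $(Z,Y,\bar Y)$. Likewise $\hat We_y\to we_y^\star$ for $y\in[C]$ and $\hat W\hat W^T\to\sigma^2\Pi$, so the conditional law of $(\hat WX,Y)$ converges to that of $(U,Y)$. Given the labels, $U$ has a density on $H$. So does $Z$, because $U=Z+\tau\nabla l(Z,\bar Y)$ and Lipschitz maps send null sets to null sets. Ties thus have probability zero, and the lemma follows. \qed

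\subsection*{Proof of Lemma \ref{lem:profile}}

For $v\in\R^C$ let $F(v)=\psi(\sigma\Pi v,1)/\sigma$. Then $F$ satisfies the inequality \eqref{eq:firm}, and $0\preceq-\nabla F\preceq I_C$. By symmetry it is enough to consider $(Y,\bar Y)=(1,1)$ and $(Y,\bar Y)=(2,1)$. In these two cases $D/\sigma$ equals, respectively,
\[
F^0=F(\nu e_1+\xi)\qquad\text{and}\qquad F^1=F(\nu e_2+\xi).
\]
The probabilities of $\bar Y=Y$ and $\bar Y\ne Y$ tend to $a>0$ and $\bar a>0$. So \eqref{eq:fixed} gives, in each of the two cases,
\[
\E\|F\|^2=O(L),\qquad -\E\tr\nabla F=O(L).
\]

For $i,j\ne1$, exchanging $v_i$ and $v_j$ exchanges $F_i$ and $F_j$. Applying \eqref{eq:firm} to these two inputs gives $(F_i-F_j)^2\le-(F_i-F_j)(v_i-v_j)$. That is,
\begin{equation}\label{eq:swap}
v_i\ge v_j\quad\Longrightarrow\quad 0\le F_j(v)-F_i(v)\le v_i-v_j .
\end{equation}

\emph{Step 1: the other classes do not move.} Fix one of the two cases and write $F$ for $F^0$ or $F^1$. Let $I=[C]\setminus\{Y,\bar Y\}$, and let $F_I$ be $F$ with the coordinates outside $I$ set to zero. Let $P$ be the orthogonal projection on the vectors supported on $I$ with zero sum. By \eqref{eq:swap},
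\[
T:=\frac1{2|I|}\sum_{i,j\in I}|\xi_i-\xi_j|\,|F_i-F_j|=-\ip{P\xi}F .
\]
Integration by parts gives $\E T=-\E\tr(P\nabla F)\le-\E\tr\nabla F=O(L)$.

Again by \eqref{eq:swap}, for each $\xi$ there is a nonincreasing $1$-Lipschitz function $\varphi:\R\to\R$ with $F_j=\varphi(\xi_j)$ for $j\in I$. Put $u_j=F_j-\varphi(0)$ for $j\in I$. Fix $\epsilon>0$ and let $b=\sqrt L-\epsilon$. With probability tending to one, the numbers $\xi_j$, $j\in I$, have the following properties:
\begin{enumerate}
\item at least $|I|/8$ of them are above $1$, and at least $|I|/8$ are below $-1$;
\item at least $L^2$ of them are above $b$, and at least $L^2$ are below $-b$;
\item all of them lie in $[-\sqrt L,\sqrt L]$.
\end{enumerate}
For the second property, note that each count is binomial with mean of order $e^{\epsilon\sqrt L}/\sqrt L$.

In the sum $T$, pair each $i$ with the indices $j$ from the first property that lie on the other side of $0$. For these pairs $|\xi_i-\xi_j|\ge1$ and $|F_i-F_j|\ge|u_i|$. Hence $\|u\|_1\le16T=O_P(L)$. By monotonicity and the second property,
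\[
|\varphi(\pm b)-\varphi(0)|\le\|u\|_1/L^2=o_P(1).
\]
By the Lipschitz bound and the third property, $\|u\|_\infty\le\epsilon+o_P(1)$. As $\epsilon$ is arbitrary,
\[
\|PF\|^2\le\|u\|^2\le\|u\|_1\|u\|_\infty=o_P(L).
\]
The coordinates of $F$ sum to zero, so $\|F_I-PF\|=|\sum_{j\notin I}F_j|/\sqrt{|I|}=o_P(1)$. Thus $\|F_I\|=o_P(\sqrt L)$. Since $\|F_I\|$ is a $1$-Lipschitz function of $\xi$, its variance is at most $1$, and we conclude that $\E\|F_I\|^2=o(L)$.

\emph{Step 2: the two remaining coordinates.} Each of $F_1^0$, $F_1^1$ and $F_2^1$ has variance at most $1$ and mean $O(\sqrt L)$, and $|\nu|\le r=\sqrt{\gamma L}$. Pass to a subsequence along which
\[
(\nu,\ \E F_1^0,\ \E F_1^1,\ -\E F_2^1)/\sqrt L\to(\mu,\delta_0,\delta_1,\delta_2).
\]
With Step 1 this proves \eqref{eq:two}. The first two relations in \eqref{eq:fixed} give
\[
\nu=\frac{r^2\E D_Y}{h\sigma},\qquad
1=\frac{w^2+s^2}{\sigma^2}=\frac{r^2(\E D_Y)^2}{h^2\sigma^2}+\frac{\E\|D\|^2}{h\sigma^2}.
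\]
Since $\E D_Y/(\sigma\sqrt L)\to N$ and $\E\|D\|^2/(\sigma^2L)\to Q$, we obtain \eqref{eq:id}.

\emph{Step 3: the inequalities.} In $F^1$, use \eqref{eq:swap} to compare coordinate $2$ with the coordinates of $I$ at which $\xi$ is largest and smallest. After division by $\sqrt L$, the three inputs tend to $\mu,1,-1$ and the three outputs to $-\delta_2,0,0$. Hence
\begin{equation}\label{eq:a}
-(-1-\mu)_+\le\delta_2\le(\mu-1)_+ .
\end{equation}
Applying \eqref{eq:firm} to $F^0$ and $F^1$ with the same $\xi$ gives
\begin{equation}\label{eq:b}
(\delta_0-\delta_1)^2+\delta_2^2\le\mu(\delta_1+\delta_2-\delta_0).
\end{equation}
The last relation in \eqref{eq:fixed} gives
\begin{equation}\label{eq:c}
a(\mu+\delta_0)+\bar a\delta_1\ge0 .
\end{equation}

Suppose that $\mu<0$. Then $N<0$ by \eqref{eq:id} and $\delta_2\le0$ by \eqref{eq:a}, so $\delta_0<0$. By \eqref{eq:b}, $\delta_1\le\delta_0-\delta_2$. The left side of \eqref{eq:c} is then at most $a\mu+\bar a\delta_0+N<0$, a contradiction.

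If $\mu=0$, then \eqref{eq:b} gives $\delta_2=0$ and $\delta_0=\delta_1$. This common value is nonnegative by \eqref{eq:c} and nonzero by \eqref{eq:id}, so \eqref{eq:ineq} holds.

If $\mu>0$, then $N>0$ by \eqref{eq:id} and $\delta_2\ge0$ by \eqref{eq:a}, so $\delta_0>0$. The rest of \eqref{eq:ineq} follows from \eqref{eq:a} and \eqref{eq:b}. \qed

\subsection*{Proof of Lemma \ref{lem:cond}}

By \eqref{eq:jac} and the third relation in \eqref{eq:fixed}, $\tau m_C/(1+\tau m_C)\le h/k=1/\kappa$. So the Lipschitz constant of $\psi$ is at most
\[
\frac{\tau\ell_C}{1+\tau\ell_C}\le\frac{\ell_C}{m_C\kappa}\to0 .
\]
In the notation of the previous proof, $\|F^0-F^1\|=o(\sqrt L)$. Every profile therefore has $\delta_1=\delta_0$ and $\delta_2=0$. For CE with $\lambda\|z\|^2$, the eigenvalues of the Hessian lie in $[2\lambda,2\lambda+1]$. \qed

\subsection*{Proof of Corollary \ref{cor:random}}

If $\gamma=0$, then $\mu=0$. By \eqref{eq:b}, \eqref{eq:id} and \eqref{eq:ineq}, the only profile is $(0,\sqrt\beta,\sqrt\beta,0)$. The first claim follows from \eqref{eq:read}.

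For the second claim take the unregularized CE loss and $\eta=0$. This loss is admissible except that it does not attain its minimum. In the proofs of Lemmas \ref{lem:fixed} and \ref{lem:amp} that assumption was used only to make $\mathcal J$ coercive. CE is at least $\max_jz_j-z_y$, which is nonnegative, convex and positively homogeneous. So the same compactness argument gives coercivity, unless some nonzero point of $\mathcal K$ has $Z_{\bar Y}=\max_jZ_j$ almost surely.

At such a point $\sigma>0$ and $U=\sigma\Pi\xi$. Fix an integer $m$. Let $u$ have entry $-1$ at $\bar Y$, entry $1/m$ at the $m$ other coordinates where $\xi$ is largest, and $0$ elsewhere. Then $\ip uZ\le0$, so $\|u\|\|D\|\ge\sigma\ip u\xi_+$. It follows that
\[
\beta L\ge\frac{\E\|D\|^2}{\sigma^2}\ge\frac{\E\ip u\xi_+^2}{1+1/m}.
\]
Since $\ip u\xi/\sqrt L\to1$ in probability, this is impossible when $\beta(1+1/m)<1$ and $C$ is large. So $\mathcal J$ is coercive, and the proof of Lemma \ref{lem:amp} shows that the empirical CE risk has a minimizer with probability tending to one. If some $W$ gave every label the strictly largest score, scaling it up would drive this positive risk to $0$, and there would be no minimizer. \qed

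\subsection*{Proof of Theorem \ref{thm:ls}}

Let $\alpha=1/(1+\lambda)$. After rescaling the objective and dropping a constant, $(w,s,D)$ minimizes $\mathcal J_\alpha=\E[\lse(Z)-\alpha Z_{\bar Y}]$ on $\mathcal K$. Fix a subsequence as in Lemma \ref{lem:profile}.

\emph{Step 1: a four-dimensional problem.} For $v=(m,u_0,u_1,u_2)\in\R^4$ define $\Sigma(v)\ge0$ and $\Phi(v)$ by
\begin{gather*}
\Sigma(v)^2=\frac{m^2}\gamma+\frac{au_0^2+\bar a(u_1^2+u_2^2)}\beta,\\
\Phi(v)=a\big[\max\{f,m+u_0\}-\alpha(m+u_0)\big]+\bar a\big[\max\{f,u_1,m-u_2\}-\alpha u_1\big].
\end{gather*}
Here $f=f(\Sigma(v))$ is as in Lemma \ref{lem:rem}. It is a convex and continuously differentiable function of $v$.

Comparison with the origin and \eqref{eq:two} give
\[
L/2\ge\mathcal J_\alpha\ge(1-\alpha)\E\max_jZ_j\ge(1-\alpha)(1-o(1))\,\sigma\sqrt L .
\]
So we may assume that $\sigma/\sqrt L\to\Sigma<\infty$. Put $v^*=\Sigma\cdot(\mu,\delta_0,\delta_1,\delta_2)$. By \eqref{eq:id}, $\Sigma(v^*)=\Sigma$. The function $\lse$ is $1$-Lipschitz for the maximum norm, so \eqref{eq:two} and Lemma \ref{lem:rem} give $\min_{\mathcal K}\mathcal J_\alpha/L\to\Phi(v^*)$.

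Conversely, given any $v$, consider the point of $\mathcal K$ with
\[
w'=\frac{mL}r,\qquad
D'=\begin{cases}Lu_0e_Y^\star&\bar Y=Y,\\ L(u_1e_{\bar Y}^\star-u_2e_Y^\star)&\bar Y\ne Y,\end{cases}
\qquad s'=\frac{\|D'\|_{L^2}}{\sqrt h}.
\]
It has $(w'^2+s'^2)/L\to\Sigma(v)^2$, and by Lemma \ref{lem:rem} its value of $\mathcal J_\alpha/L$ tends to $\Phi(v)$. Hence $v^*$ minimizes $\Phi$. Near $0$ both maxima in $\Phi$ equal $f$, so $\nabla\Phi(0)\ne0$ and $\Sigma>0$. Write $v^*=(m,u_0,u_1,u_2)$. By \eqref{eq:ineq}, $u_0>0$ and $u_2\ge0$.

\emph{Step 2: optimality conditions.} Since $0\in\partial\Phi(v^*)$, there are probability weights $(1-q_0,q_0)$ and $(1-q_1-q_2,q_1,q_2)$ on the terms of the two maxima, supported on terms that attain the maximum, such that
\[
b'u_0=\beta(\alpha-q_0),\qquad b'u_1=\beta(\alpha-q_1),\qquad b'u_2=\beta q_2 ,
\]
where $b=1-aq_0-\bar a(q_1+q_2)\ge0$ and $b'=b/\max\{1,\Sigma\}$.

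As $u_0>0$, we have $q_0\le\alpha<1$. Therefore $b>0$ and $m+u_0\le f$. Then $m-u_2<f$, so $q_2=0$ and $u_2=0$. By \eqref{eq:id} and \eqref{eq:ineq}, the profile has the form \eqref{eq:theta} for some $\theta\ge1$. So $v^*=x(a\gamma,\beta,\beta\theta,0)$ for some $x>0$, and $m+u_0=Ax$. The conditions become
\begin{equation}\label{eq:kkt}
b'x=\alpha-q_0,\qquad b'x\theta=\alpha-q_1,\qquad b=1-\alpha+b'x(a+\bar a\theta).
\end{equation}
In particular $q_1<1$, so $\beta\theta x\le f$. Using also $Ax\le f$ and $B(\theta)=aA+\bar a\beta\theta^2$, we get
\[
\Sigma^2=x^2B(\theta)\le x(a+\bar a\theta)f .
\]
If $\Sigma\ge1$, then $f=\Sigma$ and $b'=b/\Sigma$, and \eqref{eq:kkt} would give $b\ge1-\alpha+b$. So $\Sigma<1$, $b'=b$ and $f=(1+x^2B(\theta))/2<1$.

\emph{Step 3: the value of $\theta$.} Eliminating $b$ from the last two equations of \eqref{eq:kkt}, and using $\lambda=(1-\alpha)/\alpha$, gives
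\begin{equation}\label{eq:lam}
\lambda=\Big(1-\frac{q_1}\alpha\Big)\Big(\frac{1/x-a}\theta-\bar a\Big).
\end{equation}
The inequalities $Ax\le f<1$ give $1/x>A$ and $(1/x-A)^2\ge A^2-B(\theta)$. Hence
\begin{equation}\label{eq:x}
1/x\ge A+\sqrt{(A^2-B(\theta))_+},\qquad\text{with equality if }Ax=f .
\end{equation}

If $\theta=1$, then $u_1=\beta x<Ax\le f$, so $q_1=0$. By \eqref{eq:lam} and \eqref{eq:x}, $\lambda\ge\Lambda(1)$.

If $\theta>1$, then \eqref{eq:kkt} gives $q_0>q_1\ge0$, so $Ax=f$. It follows that $\theta\le A/\beta$ and $\lambda=(1-q_1/\alpha)\Lambda(\theta)$, where $0\le q_1<\alpha$. When $\theta<A/\beta$ we have $u_1<f$, so $q_1=0$ and $\lambda=\Lambda(\theta)$. When $\theta=A/\beta$ we get $\lambda\le\Lambda(A/\beta)$.

By the monotonicity of $\Lambda$ noted before the theorem, these alternatives determine $\theta=\theta_\lambda$. So the profile does not depend on the subsequence. The statements about $\Acc_C$ and $\Mem_C$ follow from \eqref{eq:read} and \eqref{eq:theta}. \qed

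\end{document}
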